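# Robustness Implies Generalization via a Single Union Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the data-dependent generalization bound for robust algorithms due to Kawaguchi, Deng, Luh and Huang (2022). The proof uses Hoeffding's inequality and one union bound. It rests on the observation that the total variation error of the empirical cell frequencies is attained on a set of cells that the sample occupies. No assumption is added, and the conclusion is stronger: the leading constant falls from $\sqrt2+1$ to $1/\sqrt2$, the second-order term disappears, and the bound is two-sided. The refined and pseudo-robust versions of the theorem are also recovered in full. An example shows that the new constant is within 12% of the best possible.

## 1. Introduction

Algorithmic robustness (Xu & Mannor, 2012) explains generalization through the local behavior of the loss. Let a learning algorithm $\mathcal A$ map a training set $S=(z_i)_{i=1}^n\in\mathcal Z^n$ to a hypothesis $\mathcal A_S\in\mathcal H$, and let $\ell:\mathcal H\times\mathcal Z\to\mathbb R_{\ge0}$ be a loss.

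**Definition 1** (Xu & Mannor, 2012). Fix a partition $\{\mathcal C_k\}_{k=1}^K$ of $\mathcal Z$ into cells. The algorithm $\mathcal A$ is *$(K,\epsilon(\cdot))$-robust* with this partition if, for every $S\in\mathcal Z^n$,
$$|\ell(\mathcal A_S,z_i)-\ell(\mathcal A_S,z)|\le\epsilon(S)$$
whenever a training point $z_i$ and a point $z\in\mathcal Z$ share a cell.

Xu and Mannor bounded the generalization gap of such an algorithm by a quantity of order $\epsilon(S)+\sqrt{K/n}$. Since $K$ is typically a covering number, it can be exponential in the dimension. Kawaguchi et al. (2022) replaced $K$, up to a logarithmic factor, by the number of cells that contain a training point. Later partition-based bounds use their estimates as an ingredient (Than et al., 2024; Than & Phan, 2025).

We know of two earlier routes to a result of this type. The original proof passes through seven lemmas. It bounds both tails of each cell count, separates light cells from heavy ones, estimates the mass of the unoccupied cells, and recombines the pieces by the Cauchy–Schwarz inequality. The other route is the empirical total variation bound of Cohen et al. (2020). That bound is quick to apply, but its proof needs symmetrization, two applications of McDiarmid's inequality, and an estimate of a Rademacher complexity.

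The proof given here needs none of these steps. Our contributions are as follows:

1. We prove a stronger form of the main theorem of Kawaguchi et al. (Theorem 1). The whole argument is in Appendices A and B, and its only input is Hoeffding's inequality for a binomial variable.
2. We prove their refined bound with one term removed (Theorem 2), their multinomial bound (Theorem 3), and their pseudo-robust extensions (Theorem 4).
3. We show that the new constant is nearly optimal (Example 1). We also identify an incorrect constant in one lemma of the original proof (Example 2). Our results confirm that the theorems derived from that lemma hold as printed.

## 2. Preliminaries

### 2.1. Notation

The points $z_1,\dots,z_n$ and a test point $z$ are iid, and all cells and losses are measurable. We fix $\delta\in(0,1)$, since larger values make every claim vacuous. For $k\in[K]=\{1,\dots,K\}$, let
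$$p_k=\mathbb P(z\in\mathcal C_k),\qquad \hat p_k=\frac{|\{i:z_i\in\mathcal C_k\}|}{n}.$$
For $J\subseteq[K]$, write $p(J)=\sum_{k\in J}p_k$, $\hat p(J)=\sum_{k\in J}\hat p_k$ and $J^c=[K]\setminus J$. The set of occupied cells and the logarithmic factor are
$$\mathcal T_S=\{k:\hat p_k>0\},\qquad L=\ln(2K/\delta).$$

The expected loss and the training loss are
$$R(S)=\mathbb E_z[\ell(\mathcal A_S,z)],\qquad \hat R(S)=\frac1n\sum_{i=1}^n\ell(\mathcal A_S,z_i).$$
Finally, let
$$\alpha_k=\mathbb E_z[\ell(\mathcal A_S,z)\mid z\in\mathcal C_k],\qquad \zeta(\mathcal A_S)=\sup_{z\in\mathcal Z}\ell(\mathcal A_S,z).$$
The $\alpha_k$ depend on $S$ and satisfy $0\le\alpha_k\le\zeta(\mathcal A_S)$. A cell with $p_k=0$ is almost surely unoccupied, and we give it $\alpha_k=0$. We may take all $\alpha_k$ finite, because otherwise our bounds are infinite. A maximum over the empty set is zero.

### 2.2. Problem Setting and Background

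Our goal is a simple proof of the following statement.

**Proposition 1** (Kawaguchi et al., 2022, Theorem 1). *Let $\mathcal A$ be $(K,\epsilon(\cdot))$-robust. With probability at least $1-\delta$,*
$$R(S)\le\hat R(S)+\epsilon(S)+\zeta(\mathcal A_S)\left((\sqrt2+1)\sqrt{\frac{|\mathcal T_S|L}{n}}+\frac{2|\mathcal T_S|L}{n}\right).\tag{1}$$

Its authors remark that $\zeta(\mathcal A_S)$ can be replaced by $\max_k\alpha_k$. We keep this refinement.

Our tools are two textbook tail bounds, which are reproved in Appendix D for completeness. Proposition 1 will require only the first.

**Proposition 2** (Hoeffding, 1963; Chernoff, 1952). *If $Y$ is binomial with parameters $n$ and $r$, then for every $u>0$,*
$$\mathbb P\left(\frac Yn-r>\sqrt{\frac{u}{2n}}\right)\le e^{-u},\tag{2}$$
$$\mathbb P\left(r-\frac Yn>\sqrt{\frac{2ru}{n}}\right)\le e^{-u}.\tag{3}$$

## 3. Main Theorems

This section states the results and explains the argument. The appendices contain the complete proofs.

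### 3.1. Algorithmic Robustness

**Theorem 1.** *Let $\mathcal A$ be $(K,\epsilon(\cdot))$-robust. With probability at least $1-\delta$,*
$$|R(S)-\hat R(S)|\le\epsilon(S)+\Big(\max_{k\in[K]}\alpha_k\Big)\sqrt{\frac{|\mathcal T_S|L}{2n}}.$$

Since $\max_k\alpha_k\le\zeta(\mathcal A_S)$, Theorem 1 implies Proposition 1 for all $n$, $K$ and $\delta$. The constant in the square-root term is smaller than in (1) by a factor of $2+\sqrt2$, and the last term of (1) is absent.

The next bound weights each occupied cell by its own expected loss.

**Theorem 2.** *Let $\mathcal A$ be $(K,\epsilon(\cdot))$-robust, and put $\alpha_{\mathcal T_S^c}=\max_{k\notin\mathcal T_S}\alpha_k$. With probability at least $1-\delta$,*
$$R(S)\le\hat R(S)+\epsilon(S)+\sum_{k\in\mathcal T_S}\alpha_k\left(\sqrt{\frac{2\hat p_kL}{n}}+\frac{2L}{n}\right)+\alpha_{\mathcal T_S^c}\frac{2|\mathcal T_S|L}{n}.$$

Adding the nonnegative term $\alpha_{\mathcal T_S^c}\sum_{k\in\mathcal T_S}\sqrt{\hat p_kL/n}$ to the right-hand side gives exactly Theorem 2 of Kawaguchi et al. (2022).

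### 3.2. Concentration Bounds for the Multinomial Distribution

The vector $n\hat p$ is multinomial, and every multinomial distribution arises in this way. The following inequality carries all the probability in the proof of Theorem 1.

**Theorem 3.** *With probability at least $1-\delta$, simultaneously for all $a_1,\dots,a_K\ge0$,*
$$\left|\sum_{k=1}^Ka_k(p_k-\hat p_k)\right|\le\Big(\max_{k\in[K]}a_k\Big)\sqrt{\frac{|\mathcal T_S|L}{2n}}.$$

Because the bound is simultaneous, the weights may depend on the sample in any way. Theorem 3 of Kawaguchi et al. (2022) bounds the same sum from above by
$$(\sqrt2\,a_{\mathcal T_S}+a_{\mathcal T_S^c})\sqrt{\frac{|\mathcal T_S|L}{n}}+a_{\mathcal T_S^c}\frac{2|\mathcal T_S|L}{n},\qquad\text{where } a_J=\max_{k\in J}a_k.$$
This follows from our bound, since $\max_ka_k\le a_{\mathcal T_S}+a_{\mathcal T_S^c}$.

### 3.3. Discussion and Extensions

#### 3.3.1. Proof Ideas and Their Origins

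Both $p$ and $\hat p$ sum to one, so the total deficit of $\hat p$ equals its total excess:
$$\sum_k(p_k-\hat p_k)_+=\hat p(J^*)-p(J^*),\qquad J^*=\{k:\hat p_k>p_k\}.$$
The deficit may be spread over nearly all $K$ cells. An excess can occur only in an occupied cell, so $J^*\subseteq\mathcal T_S$. There are at most $K^m$ sets of $m$ cells, so a union bound can control all sets $J$ at once at a price of $|J|L$ in the exponent. For $J^*$, that price is at most $|\mathcal T_S|L$.

Treating $J^*$ as one set is what shortens the proof. Adding up cell-by-cell bounds requires variance-sensitive estimates, and these cause the case analysis in the original argument. For a single set, Hoeffding's inequality is enough.

The ingredients are classical. The identity above goes back to Scheffé (1947). Combining it with an equally weighted union bound over subsets is the usual proof of the Bretagnolle–Huber–Carol inequality (van der Vaart & Wellner, 1996, Proposition A.6.6; Weissman et al., 2003). Allocating failure probability by description length is the Occam argument (Blumer et al., 1987). The reduction from robustness to cell frequencies is due to Xu and Mannor (2012). Kawaguchi et al. already use conservation of mass to pass from unoccupied cells to occupied ones, which they then treat one at a time. What we add is the use of the size-weighted union bound on the single set $J^*\subseteq\mathcal T_S$. We are not aware of an earlier proof of Proposition 1 along these lines.

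#### 3.3.2. Pseudo-Robustness

Following Xu and Mannor (2012), call $\mathcal A$ *$(K,\epsilon(\cdot),\hat n(\cdot))$ pseudo-robust* if the condition in Definition 1 holds for some $\hat n(S)$ of the $n$ training points. Let $k(i)$ be the index of the cell containing $z_i$, and set $\hat\zeta=\max_i|\alpha_{k(i)}-\ell(\mathcal A_S,z_i)|$.

**Theorem 4.** *Theorems 1 and 2 hold for pseudo-robust algorithms once $\epsilon(S)$ is replaced by*
$$\frac{\hat n(S)}{n}\epsilon(S)+\frac{n-\hat n(S)}{n}\hat\zeta.$$

Kawaguchi et al. define $\hat\zeta$ as a maximum over all pairs $(k,i)$, which is at least as large. Theorem 4 therefore implies both of their pseudo-robust bounds.

## 4. Examples

The first example shows that the constant in Theorem 1 leaves little room for improvement.

**Example 1** (A lower bound on the constant). Let $\mathcal Z=\{1,2\}$ with singleton cells and $p_1=1/4$. Let the loss of every hypothesis be $\mathbf 1(z=2)$. Then any algorithm is $(2,0)$-robust, and $\max_k\alpha_k=1$.

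With probability $4^{-n}$ all training points equal $1$. In that case $R(S)-\hat R(S)=3/4$ and $|\mathcal T_S|=1$. A bound valid for $\delta=4^{-n-1}$ must hold on this event, and then $L=(n+2)\ln4$. Suppose Theorem 1 holds with $c\sqrt{|\mathcal T_S|L/n}$ in place of its square root, for an absolute constant $c$. Letting $n\to\infty$ gives
$$c\ge\frac{3}{4\sqrt{\ln4}}>0.636.$$
Theorem 1 has $c=1/\sqrt2<0.708$.

The second example explains why the printed constants in (1) needed a new justification.

**Example 2** (A constant in the original proof). The first lemma of Appendix A.2 in Kawaguchi et al. (2022, arXiv version) asserts that, with probability at least $1-\delta$,
$$\hat p_k-p_k\le M_k:=\sqrt{p_k\ln(K/\delta)/n}$$
for all $k$ with $p_k>\ln(K/\delta)/(4n)$. Its proof uses the tail bound $\exp(-nM_k^2/(4p_k))$, which equals $(\delta/K)^{1/4}$ rather than the required $\delta/K$.

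The assertion itself fails for $K=10$, uniform $p$, $\delta=10^{-5}$ and large $n$. By the central limit theorem, the probability that the first cell violates it tends to
$$\mathbb P\Big(N>\sqrt{\ln(10^6)/0.9}\Big)>\mathbb P(N>4)>3\cdot10^{-5}>\delta,$$
where $N$ is standard normal. The slip concerns only constants, and our proofs do not use this lemma.

## 5. Conclusion

The data-dependent robustness bound follows from Hoeffding's inequality and a union bound that charges each set of cells according to its size. The same argument improves the constants and bounds the gap in both directions.

Like Proposition 1, our bound retains a factor of $\sqrt{\ln K}$. Cohen et al. (2020, Theorem 2.1) avoid this factor with heavier tools. They show that, with probability at least $1-\delta$,
$$\tfrac12\|p-\hat p\|_1\le\sum_k\sqrt{\hat p_k/n}+3\sqrt{\ln(2/\delta)/(2n)},$$
which gives the smaller numerical bound when $K$ is large.

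## Appendix A. Proof of Theorem 3

For a fixed nonempty $J\subseteq[K]$, the count $n\hat p(J)$ is binomial with parameters $n$ and $p(J)$. By Hoeffding's inequality (2) with $u=|J|L$, the bound
$$\hat p(J)-p(J)\le\sqrt{\frac{|J|L}{2n}}\tag{4}$$
fails with probability at most $(\delta/(2K))^{|J|}$. It is trivial for $J=\emptyset$. There are at most $K^m$ sets of size $m$, so (4) holds for all $J$ at once, except with probability at most $\sum_{m\ge1}(\delta/2)^m\le\delta$.

On this event, apply (4) to $J^*=\{k:\hat p_k>p_k\}$. Since $J^*\subseteq\mathcal T_S$,
$$D:=\hat p(J^*)-p(J^*)\le\sqrt{\frac{|\mathcal T_S|L}{2n}}.$$
The numbers $p_k-\hat p_k$ sum to zero. The negative ones sum to $-D$, so the positive ones sum to $D$. Hence, for any weights $a_k\ge0$, the sum $\sum_ka_k(p_k-\hat p_k)$ lies between $-D\max_ka_k$ and $D\max_ka_k$. $\square$

## Appendix B. Proof of Theorem 1

Averaging the inequality of Definition 1 over $z$ in the cell $\mathcal C_{k(i)}$ containing $z_i$ gives $|\alpha_{k(i)}-\ell(\mathcal A_S,z_i)|\le\epsilon(S)$. Since $R(S)=\sum_k\alpha_kp_k$ and $\sum_k\alpha_k\hat p_k=\frac1n\sum_i\alpha_{k(i)}$, we obtain
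$$\left|R(S)-\hat R(S)-\sum_k\alpha_k(p_k-\hat p_k)\right|=\left|\frac1n\sum_{i=1}^n\big(\alpha_{k(i)}-\ell(\mathcal A_S,z_i)\big)\right|\le\epsilon(S).\tag{5}$$
Now apply Theorem 3 with $a_k=\alpha_k$. $\square$

This also completes the proof of Proposition 1.

## Appendix C. Proofs of Theorems 2 and 4

Part (a) of the next lemma is the standard inversion of (3), which Kawaguchi et al. (2022, Appendix B.2) also use. Part (b) is a counting argument in the style of Littlestone and Warmuth (1986) and Blumer et al. (1987). It replaces the cell-by-cell estimate of the unoccupied mass in the original proof.

**Lemma 1.** *With probability at least $1-\delta$, both of the following hold:*

*(a) $p_k-\hat p_k\le\sqrt{2\hat p_kL/n}+2L/n$ for every $k\in[K]$;*

*(b) $p(\mathcal T_S^c)\le2|\mathcal T_S|L/n$.*

*Proof.* (a) Put $b=\sqrt{2L/n}$. By (3) with $u=L$, we have $p_k-\hat p_k\le b\sqrt{p_k}$ for all $k$, except with probability at most $Ke^{-L}=\delta/2$. If $p_k\le\hat p_k$, there is nothing to prove. Otherwise, dividing by $\sqrt{p_k}+\sqrt{\hat p_k}$ gives $\sqrt{p_k}\le\sqrt{\hat p_k}+b$. Substituting this back gives $p_k-\hat p_k\le b\sqrt{\hat p_k}+b^2$.

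(b) If (b) fails, then $\mathcal T_S$ equals some nonempty set $J$ with $p(J^c)>2|J|L/n$. For each fixed set of this kind,
$$\mathbb P(\mathcal T_S=J)\le(1-p(J^c))^n\le e^{-2|J|L}\le\left(\frac{\delta}{4K}\right)^{|J|},$$
where the last step uses $\delta/(2K)\le1/2$. Summing over $J$ bounds the failure probability by $\sum_{m\ge1}(\delta/4)^m\le\delta/2$. $\square$

*Proof of Theorem 2.* Since $\hat p_k=0$ outside $\mathcal T_S$, inequality (5) gives
$$R(S)-\hat R(S)\le\epsilon(S)+\sum_{k\in\mathcal T_S}\alpha_k(p_k-\hat p_k)+\alpha_{\mathcal T_S^c}\,p(\mathcal T_S^c).$$
Bound the sum by Lemma 1(a) and the last term by Lemma 1(b). $\square$

*Proof of Theorem 4.* Robustness was used only to bound the average over $i$ in (5). Under pseudo-robustness, $\hat n(S)$ of its terms have absolute value at most $\epsilon(S)$, and the others have absolute value at most $\hat\zeta$. The rest of both proofs is unchanged. $\square$

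## Appendix D. Proof of Proposition 2

We recall the standard argument. The cases $r\in\{0,1\}$ are trivial. Otherwise let $\psi(\lambda)=\ln(1-r+re^\lambda)$, so that $\mathbb E[e^{\lambda Y}]=e^{n\psi(\lambda)}$. Then $\psi(0)=0$, $\psi'(0)=r$ and $\psi''=\psi'(1-\psi')>0$. Thus $\psi''\le1/4$ everywhere, and $\psi''\le\psi'\le r$ on $(-\infty,0]$.

For $\lambda,t>0$, Markov's inequality and Taylor's theorem give
$$\mathbb P(Y/n-r>t)\le e^{n(\psi(\lambda)-\lambda r-\lambda t)}\le e^{n(\lambda^2/8-\lambda t)},$$
$$\mathbb P(r-Y/n>t)\le e^{n(\psi(-\lambda)+\lambda r-\lambda t)}\le e^{n(r\lambda^2/2-\lambda t)}.$$
Taking $t=\sqrt{u/(2n)}$ and $\lambda=4t$ in the first line proves (2). Taking $t=\sqrt{2ru/n}$ and $\lambda=t/r$ in the second proves (3). $\square$
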